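# When Trapping Meets Randomized Quadrature: Optimal Query Exponents for Nonsmooth Nonconvex Stochastic Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding an approximately stationary point of a Lipschitz function from noisy gradients is a basic model for training nonsmooth networks. For $(\delta,\varepsilon)$-Goldstein stationarity, the best known bound is $O(\delta^{-1}\varepsilon^{-3})$ queries, which is optimal when the dimension may grow. We show that in every fixed dimension $d$ the dependence on $\delta$ is only polylogarithmic, and we determine the optimal exponent of $\varepsilon$. Our algorithm uses $\varepsilon^{-\alpha_d}\operatorname{polylog}(1/(\delta\varepsilon))$ stochastic gradients and no function values, where $\alpha_d=2$ for $d\le3$ and $\alpha_d=d(d-1)/(2d-3)$ for $d\ge4$. Every randomized algorithm needs $\Omega(\varepsilon^{-\alpha_d})$ queries once $\delta$ is quasi-polynomially small in $\varepsilon$, and almost as many when $\delta$ is a large power of $\varepsilon$. For the stronger task of getting within distance $\delta$ of a point with a small subgradient, the optimal exponent is $\max\{2,d-1\}$. The two exponents differ exactly when $d\ge4$.

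**Keywords:** nonsmooth nonconvex optimization, Goldstein stationarity, stochastic gradients, randomized quadrature, oracle complexity

## 1 Introduction

Many learning problems ask to minimize a function $f:\mathbb R^d\to\mathbb R$ that is neither convex nor smooth. In the standard model, $f$ is $G$-Lipschitz, $f(0)-\inf f\le\Delta$, and an algorithm sees only unbiased stochastic gradients with second moment at most $G^2$.

Let $\partial f$ be the Clarke subdifferential. A point $x$ is **$(\delta,\varepsilon)$-Goldstein stationary** [8, 18] if
$$
\operatorname{dist}\big(0,\partial_\delta f(x)\big)\le\varepsilon,\qquad \partial_\delta f(x):=\operatorname{conv}\bigcup_{|y-x|\le\delta}\partial f(y). \tag{1}
$$
It is **$(\delta,\varepsilon)$-near-stationary** if
$$
\operatorname{dist}\big(0,\partial f(y)\big)\le\varepsilon\quad\text{for some }y\text{ with }|y-x|\le\delta. \tag{2}
$$
Condition (2) implies (1). By rescaling, the complexity of either task depends only on $d$ and
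$$
K:=G/\varepsilon,\qquad M:=\Delta/(\delta\varepsilon).
$$

### 1.1 Nonsmooth stationarity: high and low dimension

Zhang et al. [18] solved (1) with $\widetilde O(MK^3)$ stochastic gradients. Cutkosky, Mehta and Orabona [5] improved this to $O(MK^2)$ and proved it optimal in a dimension that grows with the accuracy. See [10] for exact gradients in high dimension, and [7, 11] for deterministic algorithms.

In convex optimization, fixing the dimension allows cutting-plane methods, whose cost is logarithmic in the accuracy. Davis et al. [6] brought cutting planes to problem (1) with an exact oracle. Their method improves the dependence on $\varepsilon$, but still takes of order $M$ descent steps of length $\delta$.

**(Q1).** *In fixed dimension, can the dependence on $\delta$ be made polylogarithmic, using only stochastic gradients?*

For smooth objectives, the low-dimensional theory goes back to Vavasis [16]. Bubeck and Mikulincer [2] introduced gradient flow trapping. Hollender and Zampetakis [9] simplified it and extended it to unconstrained problems, answering a question from [3]. Zhou, Sugiyama and Suzuki [19] recently gave trapping algorithms that use exact gradients and no values.

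These results do not answer (Q1). Applied to the usual smoothing of $f$, the bound of [9] has order $(KM)^{(d-1)/2}$ when $M\ge K$, and it requires function values. Moreover, in the smooth class gradient descent is already optimal for $d\ge7$ [20]. If (Q1) has a positive answer, the dependence on $\varepsilon$ becomes the main issue.

**(Q2).** *What is the optimal exponent of $K$ in dimension $d$?*

Kornowski and Shamir [12] proved that task (2) needs $e^{\Omega(d)}$ queries at constant accuracy. This separates (1) from (2) in high dimension, but gives no rate in $\varepsilon$ for fixed $d$.

**(Q3).** *In which fixed dimensions is near-stationarity polynomially harder than Goldstein stationarity?*

To our knowledge, all three questions were open.

### 1.2 Contributions of this work

Define
$$
\alpha_d:=\begin{cases}2,&d\le3,\\[2pt] \dfrac{d(d-1)}{2d-3},&d\ge4,\end{cases}\qquad\qquad \beta_d:=\max\{2,d-1\}.
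$$

- We solve (1) with $K^{\alpha_d}\operatorname{polylog}(KM)$ stochastic gradients. This is an exponential improvement in $\delta$ and $\Delta$ over $O(MK^2)$.
- We prove that $\alpha_d$ is optimal among all randomized algorithms when $\delta$ is small, in the quantitative sense of Theorem 11.
- We prove that the complexity of (2) is $K^{\beta_d}$ up to polylogarithmic factors. For example, in dimension four the exponents of (1) and (2) are $12/5$ and $3$.

Section 2 sets up traps for Lipschitz functions. Section 3 presents the algorithms, the hard instances and the main results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses what remains open.

## 2 Traps without smoothness

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $\operatorname{bd}$ for the boundary. The letter $C$ denotes constants that depend only on $d$ and may change between occurrences. We set $\nabla f(x):=0$ where $f$ is not differentiable.

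We use two facts about Lipschitz functions [4, Theorem 2.5.1 and Propositions 2.3.2, 2.3.3]:

- $\partial f(x)$ is the convex hull of the limits of gradients along sequences that tend to $x$ and avoid any prescribed null set.
- If $y$ is a local minimizer of $f+s|\cdot-x|$, then $\operatorname{dist}(0,\partial f(y))\le s$.

A **grid** is a closed root cube of side $nh$, with $n\ge2$ a power of two, together with its closed dyadic subcubes of side at least $h$. A dyadic cube of side $\ell h$ has **size** $\ell$. Cubes of size one are **cells**. For a set $E$ of cells, let $N_\ell(E)$ be the number of dyadic cubes of size $\ell$ that contain a cell of $E$, and put
$$
\operatorname{cost}(E):=\sum_{\ell=1,2,4,\dots,n}\ell^2N_\ell(E).
$$

### 2.2 The oracle model and the shrinking of traps

**Assumption 1.** The function $f$ is $G$-Lipschitz, $f(0)-\inf f\le\Delta$, and $K,M\ge4$.

**Assumption 2.** A query at $x$ returns a random vector $g(x)$. Conditionally on the past and on $x$, it satisfies $\mathbb E|g(x)|^2\le G^2$, and $\mathbb Eg(x)=\nabla f(x)$ whenever $f$ is differentiable at $x$.

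Write $z\preceq_s x$ if $f(z)+s|z-x|\le f(x)$. This relation is transitive, and $z\preceq_{s'}x$ implies $z\preceq_sx$ for $s'\ge s$. Following [2, 9], we call $(D,x,s)$ a **trap** if $D$ is closed, $x\in D$, and no $y\in\operatorname{bd}D$ satisfies $y\preceq_sx$.

**Lemma 3.** *Let $(D,x,s)$ be a trap.*

1. *If $z\in D$, $z\preceq_sx$ and $s'\ge s$, then $(D,z,s')$ is a trap.*
2. *If $D$ is bounded, then some $y\in D$ satisfies $\operatorname{dist}(0,\partial f(y))\le s$.*

*Proof.* Part 1 follows from transitivity. For part 2, a minimizer $y$ of $f+s|\cdot-x|$ on $D$ satisfies $y\preceq_sx$. It therefore lies in the interior of $D$ and is a local minimizer. ∎

**Lemma 4 (Shrinking a trap).** *Let $(D,x,s)$ be a trap, let $\varphi:=f+s|\cdot-x|$, and let $z\in D$ satisfy $\varphi(z)\le\varphi(x)$. Let $\mathcal F$ be a finite family of closed cubes of diameter at most $r$ whose union $\Omega$ contains $z$. Suppose that, for some $\theta>0$,*

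- *(a) $\varphi(y)>\varphi(z)-\theta r$ for all $Q\in\mathcal F$ and $y\in D\cap\operatorname{bd}Q$;*
- *(b) $\varphi(y)>\varphi(z)$ for all $y\in D\cap\operatorname{bd}\Omega$ with $|y-z|<r$.*

*Let $\Omega'$ be the union of the cubes in $\mathcal F$ that meet $B(z,r)$, and let $D':=D\cap\Omega'$. Then $D'\subset B(z,2r)$, and $(D',z,s+\theta)$ is a trap.*

*Proof.* The inclusion is clear. Let $y\in\operatorname{bd}D'$. We claim that $\varphi(y)+\theta|y-z|>\varphi(z)$.

If $y\in\operatorname{bd}D$, then $\varphi(y)>\varphi(x)\ge\varphi(z)$. Otherwise $y\in D\cap\operatorname{bd}\Omega'$. When $|y-z|\ge r$, the claim follows from (a). When $|y-z|<r$, the sets $\Omega$ and $\Omega'$ agree near $y$, and the claim follows from (b).

The triangle inequality now gives $f(y)+(s+\theta)|y-z|>f(z)$. ∎

## 3 Main results

### 3.1 Upper bounds with polylogarithmic dependence on $\delta$

Traps are defined by function values, which the oracle does not supply. We recover them by evaluating a gradient at a uniformly random time along a segment, which is unbiased for the integral over that segment. This randomized quadrature is used for irregular differential equations [13], Langevin sampling [17] and nonsmooth optimization [5, 18]. Here it is applied along the edges of the dyadic tree, with multilevel sample sizes.

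**Proposition 5 (Values from stochastic gradients).** *Let Assumptions 1 and 2 hold. Fix a grid and $q\in(0,1/2)$, and let $\bar f$ be the mean of $f$ on the root cube. There is a procedure that receives adaptively chosen cells $c$ and returns numbers $\hat f(c)$ such that, with probability at least $1-q$,*
$$
|\hat f(c)+\bar f-f(y)|\le2\sqrt d\,Gh\quad\text{for all requested }c\text{ and all }y\in c.
$$
*If $E$ is the set of requested cells, it makes at most $C\log^2(n)\log(n/q)\operatorname{cost}(E)$ queries.*

For the next two propositions, let $d\ge3$ and fix a power of two $b\in[2,n]$. Call a set $A$ of cells **sparse** if every dyadic cube of size $\ell$ contains at most $\ell^{d-2}$ cells of $A$. A cube that contains exactly this many is **full**. In particular, every cell of $A$ is a full cube.

Define a **random probe** as follows. Start from all dyadic cubes of size $b$. Replace each retained cube by four of its $2^d$ children, chosen uniformly and independently of other cubes. Repeat until only cells remain.

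**Proposition 6 (Probing).** *A random probe $S$ satisfies $\operatorname{cost}(S)\le Cn^db^{2-d}\log n$. It meets any fixed sparse set of $b^{d-2}$ cells with probability at least $1/(2+\log_2b)$.*

Next suppose that inspecting a cell reveals whether it is **low**. The procedure $\mathrm{Enclose}(c_0)$ starts from $A=\{c_0\}$ and repeats two steps:

1. Inspect every cell that meets the boundary of a full cube.
2. If some inspected low cell is contained in no full cube, add one such cell to $A$. Otherwise stop.

The set $A$ always remains sparse. The procedure aborts if $|A|$ reaches $b^{d-2}$.

**Proposition 7 (Enclosing).** *Whichever cells are low, all full cubes have size at most $b$, and the set $E$ of inspected cells satisfies*
$$
\operatorname{cost}(E)\le C\big(b^{d-1}+n^db^{2-d}\big)\log n.
$$

**Common parameters.** Given an initial radius $r_0$ and a number of levels $J$, put
$$
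r_j:=2^{-j}r_0,\qquad \theta:=\frac{\varepsilon}{4J},\qquad s_j:=\frac\varepsilon4+j\theta\le\frac\varepsilon2.
$$
Let $n$ be the least power of two with $n\ge1000\sqrt d\,KJ$.

For a trap $(D,x,s_j)$, use the grid centred at $x$ with side $4r_j$. Put $\varphi:=f+s_j|\cdot-x|$ and $\eta:=3\sqrt d\,Gh$, where $h=4r_j/n$. The choice of $n$ gives
$$
\theta r_j>20\eta. \tag{3}
$$
Let $\hat\varphi(c)$ be $\hat f(c)$ plus $s_j$ times the distance from $x$ to the centre of $c$. Only differences of estimates are used, so we suppress $\bar f$. On the event of Proposition 5, $|\hat\varphi(c)-\varphi(y)|\le\eta$ for $y\in c$.

For each cell $c$ meeting $D$, fix a point $p_c\in c\cap D$. For $z\in D$ in the root cube, let $c(z)$ be a cell containing $z$, chosen by a fixed rule.

The operation $\mathrm{Improve}(z,E)$ minimizes $\hat\varphi$ over those cells of $E\cup\{c(z)\}$ that meet $D$. If the minimizer $c$ satisfies $\hat\varphi(c)\le\hat\varphi(c(z))-2\eta$, it returns $p_c$. Otherwise it returns $z$. When the estimates are accurate, the result $z^+\in D$ satisfies
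$$
\varphi(z^+)\le\varphi(z),\qquad \varphi(z^+)\le\varphi(y)+4\eta\quad\text{for all }y\in D\text{ in a cell of }E. \tag{4}
$$

**The Goldstein algorithm for $d\ge4$.** We use the standard smoothing $f_\delta(x):=\mathbb Ef(x+\delta U)$, where $U$ is uniform in the unit ball (see [14]). This function is $G$-Lipschitz, has gap at most $\Delta+G\delta$, and satisfies
$$
\nabla f_\delta(x)=\mathbb E\nabla f(x+\delta U)\in\partial_\delta f(x).
$$
Bounding the symmetric difference of two balls shows that $\nabla f_\delta$ is $L$-Lipschitz with $L:=dG/\delta$. A query at $x+\delta U$ is an oracle for $f_\delta$ satisfying Assumption 2.

In this algorithm and its analysis, we write $f$ for $f_\delta$. Given a failure probability $p$, set
$$
r_0:=\frac{5(\Delta+G\delta)}\varepsilon,\qquad J:=\lceil\log_2(40dK(M+K))\rceil,\qquad q:=\frac p{2(J+1)^2}.
$$
Then $Lr_J\le\varepsilon/8$. Let $b$ be the largest power of two not exceeding $(n/(20\sqrt d))^{d/(2d-3)}$. The algorithm runs $\mathrm{Descend}(0,\mathbb R^d,0)$.

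> **$\mathrm{Descend}(j,D,x)$.**
>
> If $j=J$, compute an estimate $\hat g$ of $\nabla f(x)$ with error at most $\varepsilon/8$, with probability at least $1-q$. If $|\hat g|\le3\varepsilon/4$, halt the whole algorithm and output $x$. Otherwise return $x-r_J\hat g/|\hat g|$.
>
> If $j<J$:
>
> 1. Let $E_1$ be the union of $\lceil(2+\log_2b)\log(1/q)\rceil$ independent random probes. Set $z_1:=\mathrm{Improve}(x,E_1)$.
> 2. Set $z_2:=\mathrm{Descend}(j+1,D,z_1)$. If $|z_2-x|\ge r_j$, return $z_2$.
> 3. Call a cell $c$ low if it meets $D$ and $\hat\varphi(c)\le\hat\varphi(c(z_2))+2\eta$. Run $\mathrm{Enclose}(c(z_2))$, obtaining inspected cells $E_2$ and full cubes $\mathcal F$. Set $z_3:=\mathrm{Improve}(z_2,E_2)$. If $|z_3-x|\ge r_j$, return $z_3$.
> 4. Form $D'$ as in Lemma 4 with $z=z_3$ and $r=r_j/5$. Call $\mathrm{Descend}(j+1,D',z_3)$.

The algorithm aborts if Enclose aborts, if a call made in step 4 returns, or if the initial call returns.

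**Theorem 8 (Main upper bounds).** *Let Assumptions 1 and 2 hold, let $p\in(0,1/2]$, and put $\Lambda:=\log(KM/p)$. With probability at least $1-p$:*

1. *a $(\delta,\varepsilon)$-Goldstein stationary point can be found with at most $CK^{\alpha_d}\Lambda^{\alpha_d+8}$ queries;*
2. *a $(\delta,\varepsilon)$-near-stationary point can be found with at most $CK^{\beta_d}\Lambda^{\beta_d+5}$ queries.*

Propositions 5–7 and Theorem 8 are proved in Section 4.

### 3.2 Lower bounds for randomized algorithms

As in [2, 16], the hard function contains a narrow descending valley. We conceal the valley by passing it through nested rooms with nearly flat floors.

Let $d\ge2$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\|x\|:=|t|+|y|$. Fix integers $k,m\ge1$ and reals $\rho,a>0$ with
$$
\rho\ge32(k+1),\qquad \sigma:=4a\rho\le1/2. \tag{5}
$$

**Intervals.** Take the complete $k$-ary tree of depth $m$ with root $o$. For a node $v$ at depth $i$, put
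$$
\ell_v:=\rho^{-i},\qquad \lambda_v:=\frac{\ell_v}{2k+2},\qquad \tau_v:=t_v+\ell_v,\qquad I_v:=[t_v,\tau_v).
$$
The positions $t_v$ are defined recursively from $t_o:=0$. Cut $I_v$ into pieces of length $\lambda_v$, numbered $0,\dots,2k+1$. The odd pieces are the **turns** of $v$, and pieces $2,4,\dots,2k$ are its **slots**.

Each child $w$ of $v$ occupies one slot, and $t_w$ is uniform in the middle half of that slot. These offsets are independent. Since $\lambda_v\ge16\ell_w$, the slot contains $(t_w-4\ell_w,t_w+4\ell_w)$.

**The path.** Give each turn an independent vector $\xi$, uniform in the ball of radius $1/10$ in $\mathbb R^{d-1}$. Define $\gamma:\mathbb R\to\mathbb R^{d-1}$ by $\gamma(0)=0$, with $\gamma'=\xi\psi$ on each turn and $\gamma'=0$ elsewhere. Here $\psi$ is the tent function that equals $0$ at the ends of the turn and $1$ at its midpoint.

A turn of length $\lambda$ thus displaces $\gamma$ uniformly in a ball of radius $\lambda/20$. With $\lambda_*:=\rho^{-m}/(2k+2)$, we have $|\gamma'|\le1/10$, and $\gamma'$ is $1/(5\lambda_*)$-Lipschitz.

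**The function.** Put $\mu:=a\lambda_*$, $y_v:=\gamma(t_v)$, $x_v:=(t_v,y_v)$ and $x_*:=(1,\gamma(1))$. Define the valley, the floors and the walls by
$$
\begin{aligned}
T(x)&:=\max\{-at,\ t-1-a\}+|y-\gamma(t)|,\\
\Phi_v(x)&:=-at+\mu+2a(t-t_v)_++\tfrac a{10}|y-y_v|,\\
W_v(x)&:=-at_v+\sigma\big(\|x-x_v\|-2\ell_v\big).
\end{aligned}
$$
The **rooms** are $R_o:=\Phi_o$ and $R_v:=\max\{\Phi_v,W_v\}$ for $v\ne o$. Set
$$
F:=\min\Big\{T,\ \min_vR_v\Big\}. \tag{6}
$$
Then $F$ is $\sqrt2$-Lipschitz, $F(0)=0$ and $\inf F=-a$. Its oracle returns $\nabla F(x)$ plus independent $N(0,I_d/d)$ noise.

**Proposition 9 (Location of stationary points).** *Let $\delta_*:=\mu/1000$. If $|x-x_*|>5a$, then $\operatorname{dist}(0,\partial_{\delta_*}F(x))\ge a/12$.*

**Proposition 10 (The endpoint is hard to find).** *Let*
$$
\kappa:=8(480ka\rho)^{d-1}+8\sigma^2(240k/\rho)^d\,\mathbf 1_{\{k\ge2\}}.
$$
*Suppose that an algorithm makes at most $\min\{k+k^2+\dots+k^m,\ 1/(d\kappa)\}$ queries to the random function $F$. Then its output lies in $B(x_*,1/(800k))$ with probability at most $3/5$.*

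Let $\mathsf N_{\rm Gold}$ and $\mathsf N_{\rm near}$ be the least query budgets with which a randomized algorithm solves (1) and (2), respectively, with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2.

**Theorem 11 (Main lower bounds).** *There is a constant $C$, depending only on $d$, such that the following hold for $K,M\ge C$.*

1. *In every dimension, $\mathsf N_{\rm Gold}\ge K^2/C$ and $\mathsf N_{\rm near}\ge K^{\beta_d}/C$.*
2. *If $d\ge4$ and $\log M\ge C\log^2K$, then $\mathsf N_{\rm Gold}\ge K^{\alpha_d}/C$.*
3. *If $d\ge4$, $\zeta\in(0,1/2)$ and $M\ge K^{C/\zeta}$, then $\mathsf N_{\rm Gold}\ge K^{\alpha_d-\zeta}/C$.*

The proofs are in Section 5. Table 1 compares the results with earlier bounds.

**Table 1.** Query bounds for Lipschitz nonconvex functions. Tildes hide powers of $\log(KM)$.

| Reference | Task | Oracle | Dimension | Bound |
|---|---|---|---|---|
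| [18] | (1) | stochastic | any | $\widetilde O(MK^3)$ |
| [5] | (1) | stochastic | any | $O(MK^2)$, optimal for large $d$ |
| [12] | (2) | exact | growing | $e^{\Omega(d)}$ at constant $\delta,\varepsilon$ |
| This work | (1) | stochastic | $d\le3$ | $\widetilde\Theta(K^2)$ |
| This work | (1) | stochastic | fixed $d\ge4$ | $\widetilde O(K^{d(d-1)/(2d-3)})$, optimal for small $\delta$ |
| This work | (2) | stochastic | fixed $d$ | $\widetilde\Theta(K^{\max\{2,d-1\}})$ |

### 3.3 Technical overview

**Step 1.** At radius $r$, a trap needs values to accuracy about $\varepsilon r$. A grid with about $K$ cells per side therefore suffices at every radius. Randomized quadrature compares neighbouring cubes of size $\ell$ with about $\ell^2$ queries.

**Step 2.** Evaluating complete separating walls costs about $n^{\beta_d}$ and halves the radius of a trap. This solves (2).

**Step 3.** For (1), random probes first find a level below which there is no large sparse set. This refines the random warm start used in local search [1]. One recursive call descends below that level, after which the sublevel component can be enclosed cheaply. Probing costs about $n^db^{2-d}$ and enclosing costs about $b^{d-1}$. Both equal $n^{\alpha_d}$ at $b=n^{d/(2d-3)}$.

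**Step 4.** The hard function exhibits the same trade-off, with $b\approx K/\rho$. Locating a room directly costs about $K^db^{2-d}$, and locating its exit costs about $b^{d-1}$. Otherwise the algorithm must follow the valley through exponentially many nested rooms.

## 4 Proofs of the upper bounds

### 4.1 Proof of Proposition 5

Write $f_Q$ for the mean of $f$ on a cube $Q$. Let $Q$ have size $\ell$ and parent $P$, and let $H:P\to Q$ be the homothety of ratio $1/2$. Draw $X$ uniformly from $P$ and, independently, $\tau$ uniformly from $(0,1)$. One query gives
$$
Z:=\big\langle g\big(X+\tau(HX-X)\big),\ HX-X\big\rangle.
$$

For each $\tau$, the query point is uniform on a cube. By Rademacher's theorem, $f$ is almost surely differentiable there. Fubini's theorem and absolute continuity along segments then give
$$
\mathbb EZ=\mathbb E[f(HX)-f(X)]=f_Q-f_P,\qquad \mathbb EZ^2\le4dG^2\ell^2h^2.
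$$
Both statements hold conditionally on the past.

By Chebyshev's inequality, the average of $16\ell^2(\log_2n)^2$ samples has error at most $\sqrt d\,Gh/\log_2n$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, the median of $C\log(n/q)$ such averages has this accuracy except with probability $q/(2n^d)$.

To evaluate a cell $c$, sum these estimates along the $\log_2n$ edges from the root to $c$. Each edge is estimated once, when first needed. There are fewer than $2n^d$ edges, so with probability at least $1-q$ every sum is within $\sqrt d\,Gh$ of $f_c-\bar f$. Also $|f_c-f(y)|\le\sqrt d\,Gh$ for $y\in c$. Summing the sample sizes gives the query bound. ∎

### 4.2 Proofs of Propositions 6 and 7

*Proof of Proposition 6.* For $\ell\ge b$ we have $N_\ell(S)=(n/\ell)^d$, and for $\ell\le b$ we have $N_\ell(S)=(n/b)^d(b/\ell)^2$. In both cases $\ell^2N_\ell(S)\le n^db^{2-d}$.

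For the hitting probability we use the second moment method for percolation on trees (compare [15]). Let $A$ be the sparse set and put $Y:=|S\cap A|$. Each cell is retained with probability $b^{2-d}$, so $\mathbb EY=1$.

In $\mathbb EY^2$, the diagonal contributes $1$. Pairs in different cubes of size $b$ contribute at most $1$, by independence. Two cells whose smallest common dyadic cube has size $\ell\in[2,b]$ are both retained with probability at most
$$
(\ell/b)^{d-2}\,\ell^{2(2-d)}=b^{2-d}\ell^{2-d}.
$$
By sparsity there are at most $b^{d-2}\ell^{d-2}$ such ordered pairs. Hence $\mathbb EY^2\le2+\log_2b$, and $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$ gives the claim. ∎

*Proof of Proposition 7.* Since $|A|\le b^{d-2}$, there are at most $(b/\ell')^{d-2}$ full cubes of size $\ell'$, and none of size greater than $b$. For $\ell>b$, the trivial bound $N_\ell(E)\le(n/\ell)^d$ gives $\ell^2N_\ell(E)\le n^db^{2-d}$.

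Now fix $\ell\le b$, and measure distances in the maximum norm in units of $h$.

Let $Q$ be a full cube that does not contain $c_0$. When the earliest cell of $A$ in $Q$ was added, it met the boundary of a cube that was already full. Call that cube the predecessor of $Q$. A full cube receives no further cells. Thus all cells of $A$ in the predecessor were added before all cells of $A$ in $Q$.

An inspected cell $c$ meets the boundary of some full cube $Q_1$. Follow predecessors $Q_1,Q_2,\dots$, and stop at the first $Q_i$ that contains $c_0$ or brings the sum of the sizes to at least $\ell$. These cubes contain disjoint subsets of $A$, and $c$ is within distance $\ell$ of $\operatorname{bd}Q_i$. We count the dyadic cubes of size $\ell$ that contain such a cell $c$, in three cases.

- **$Q_i$ has size at least $\ell$.** The count is at most
$$
C\sum_{\ell\le\ell'\le b}(b/\ell')^{d-2}(\ell'/\ell)^{d-1}\le C(b/\ell)^{d-1},
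$$
where $\ell'$ ranges over powers of two.
- **$Q_i$ has size less than $\ell$ and contains $c_0$.** Then $c$ is within distance $2\ell$ of $c_0$, so the count is at most $C$.
- **Neither holds.** As $d\ge3$, the cubes $Q_1,\dots,Q_i$ contain at least $\ell$ cells of $A$, all within distance $2\ell$ of $c$. Double counting bounds the count by $Cb^{d-2}/\ell$.

Therefore
$$
\ell^2N_\ell(E)\le C\big(b^{d-1}\ell^{3-d}+\ell^2+b^{d-2}\ell\big)\le Cb^{d-1}.
$$
Summing over $\ell$ completes the proof. ∎

### 4.3 Proof of Theorem 8

*Proof of part 2.* Here we work with the original, unsmoothed $f$. Take $r_0:=5\Delta/\varepsilon$, $J:=\lceil\log_2(5M)\rceil$ and $q:=p/J$. Since $s_0r_0>\Delta$, the triple $(B(0,r_0),0,s_0)$ is a trap.

Suppose that $(D,x,s_j)$ is a trap with $D\subset B(x,r_j)$. Let $\mathcal F$ consist of all dyadic cubes whose size is the largest power of two not exceeding $n/(20\sqrt d)$. There are at most $C$ of them, each of diameter at most $r_j/5$. Let $E$ be the set of cells meeting their boundaries, and put $z:=\mathrm{Improve}(x,E)$.

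Apply Lemma 4 with $r=r_j/5$. Condition (a) follows from (3) and (4). Condition (b) is vacuous, because $D$ does not meet the boundary of the root cube. We obtain a trap $(D',z,s_{j+1})$ with $D'\subset B(z,r_{j+1})$.

All $J$ rounds succeed with probability at least $1-p$. Since $r_J\le\delta$, Lemma 3 shows that the final point is near-stationary.

In each round $N_\ell(E)\le C(n/\ell)^{d-1}$, so $\operatorname{cost}(E\cup\{c(x)\})\le Cn^{\beta_d}\log n$. Proposition 5, together with $J\le C\Lambda$ and $n\le CK\Lambda$, gives the stated bound. ∎

*Proof of part 1.* For $d\le3$ this follows from part 2. Let $d\ge4$ and consider Descend.

**Number of calls.** A call that returns has made at most one recursive call, which also returned. A returning call at level $j$ therefore accounts for $J+1-j$ calls in total. At most one call at each level does not return, and it has at most two returning children. So there are at most
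$$
\sum_{j=0}^J\big(1+2(J-j)\big)=(J+1)^2
$$
calls.

**Number of queries.** Our choice of $b$ gives $b^{d-1}+n^db^{2-d}\le Cn^{\alpha_d}$, and a single cell has cost at most $2n^2$. By Propositions 5–7, a call with $j<J$ makes at most $CK^{\alpha_d}\Lambda^{\alpha_d+6}$ queries of its own. At level $J$, a coordinatewise median of means needs $CK^2\Lambda$ queries. This proves the query bound for every run.

**The good event.** Consider a call with $j<J$, and condition on the past when it starts. Let $\varphi_*$ be the least number such that
$$
\{c:\ c\cap D\ne\emptyset,\ \varphi(p_c)\le\varphi_*\}
$$
contains a sparse set of $b^{d-2}$ cells. Put $\varphi_*:=\infty$ if no such number exists. If $\varphi_*<\infty$, Proposition 6 shows that $E_1$ meets the displayed set except with probability $q$.

By a union bound over calls, with probability at least $1-p$ all these hits occur and all estimates are accurate. We work on this event.

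**The invariant.** We show, by backward induction on $j$, that a call on a trap $(D,x,s_j)$ does one of two things. Either it halts at a point with $|\nabla f|\le\varepsilon$, or it returns a point $z$ satisfying
$$
z\in D,\qquad z\preceq_{s_j}x,\qquad |z-x|\ge r_j. \tag{7}
$$

Let $j=J$. If the call halts, then $|\nabla f(x)|\le7\varepsilon/8$. Otherwise the directional derivative along the whole step is at most
$$
-3\varepsilon/4+\varepsilon/8+Lr_J\le-s_J.
$$
Every point $y$ of the segment then satisfies $y\preceq_{s_J}x$. The segment avoids $\operatorname{bd}D$, and (7) follows.

Let $j<J$. By (4) and Lemma 3, $(D,z_1,s_{j+1})$ is a trap. If the call in step 2 returns, then the induction hypothesis, the triangle inequality, (3) and (4) give
$$
\varphi(z_2)\le\varphi(z_1)-\theta r_{j+1}<\varphi(z_1)-8\eta\le\varphi_*-4\eta.
$$
Every low cell consequently satisfies $\varphi(p_c)\le\varphi(z_2)+4\eta<\varphi_*$. By the definition of $\varphi_*$, Enclose does not abort. Moreover $\varphi(z_3)\le\varphi(z_2)\le\varphi(x)$, so a return in step 2 or step 3 satisfies (7).

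Suppose that step 4 is reached. We verify the hypotheses of Lemma 4 with $z=z_3$ and $r=r_j/5$.

- Full cubes have diameter at most $4\sqrt d\,r_jb/n\le r$.
- The point $z_3$ lies in an inspected low cell, and hence in the union $\Omega$ of the full cubes.
- Condition (a) follows from (3) and (4).
- For (b), let $y\in D\cap\operatorname{bd}\Omega$ with $|y-z_3|<r$. Since $|z_3-x|<r_j$, the point $y$ is interior to the root cube. It therefore lies in a cell $c$ that is not contained in $\Omega$. This cell meets $D$ and the boundary of a full cube, so it was inspected and is not low. Thus
$$
\varphi(y)\ge\hat\varphi(c)-\eta>\hat\varphi(c(z_2))+\eta\ge\varphi(z_2)\ge\varphi(z_3).
$$

Hence $(D',z_3,s_{j+1})$ is a trap with $D'\subset B(z_3,2r_j/5)$. No point of $D'$ is at distance $r_{j+1}$ or more from $z_3$. By the induction hypothesis, the call in step 4 halts with a correct output. This proves the invariant.

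Finally, $(\mathbb R^d,0,s_0)$ is a trap, and (7) is impossible for it because $s_0r_0>\Delta+G\delta$. The algorithm therefore outputs a point with $|\nabla f_\delta|\le\varepsilon$. Such a point is Goldstein stationary for the original function. ∎

## 5 Proofs of the lower bounds

Call $T$ or $R_v$ **active** at $x$ if it equals $F(x)$. Call $\Phi_v$ or $W_v$ active if it equals $R_v(x)$ and $R_v$ is active. Put $B_v:=\{x:\|x-x_v\|\le3\ell_v\}$.

**Lemma 12.** *The function (6) has the following properties.*

1. *We have $R_v=\Phi_v$ on $\{\|x-x_v\|\le2\ell_v\}$. If $w$ is a child of $v$, then $B_w\subset\{\|x-x_v\|\le1.2\ell_v\}$.*
2. *A room $R_w$ with $w\ne o$ is active only in $B_w$.*
3. *Let $T$ be active at $x=(t,y)$. If $t\in I_v$, then $|y-\gamma(t)|\le6a\ell_v$. If $t\ge1$, then $\|x-x_*\|\le4a$.*

*Proof.* On $\{\|x-x_v\|\le2\ell_v\}$ we have $W_v\le-at_v<\Phi_v$. For $t\in[t_v,\tau_v]$, the bounds $|\gamma'|\le1/10$ and $\mu\le a\ell_v/4$ give
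$$
\|(t,\gamma(t))-x_v\|\le1.1\ell_v,\qquad R_v(t,\gamma(t))=\Phi_v(t,\gamma(t))\le-at+3a\ell_v. \tag{8}
$$
Part 1 follows, since $\ell_w\le\ell_v/64$.

For part 2, let $v$ be the parent of $w$, and suppose that $s:=\|x-x_w\|\ge3\ell_w$. By (8), $\Phi_v(x)\le-at_w+3a\ell_v+as$. As $\sigma\ell_w=4a\ell_v$,
$$
W_w(x)-\Phi_v(x)\ge(\sigma-a)s-2\sigma\ell_w-3a\ell_v\ge a\ell_v-3a\ell_w>0.
$$
Also $W_w(x)-W_v(x)\ge-a\ell_v+\sigma(0.9\ell_v-2\ell_w)>0$. Hence $R_w(x)>R_v(x)$.

For part 3, $R_v$ is $\frac12$-Lipschitz in $y$. If $t\in I_v$, then $T\le R_v$ and (8) give $|y-\gamma(t)|\le3a\ell_v+\frac12|y-\gamma(t)|$. If $t\ge1$, then $T(x)=-a+\|x-x_*\|$, while $R_o(x)\le2a+a\|x-x_*\|$. Both claims follow. ∎

### 5.1 Proof of Proposition 9

Let $\mathcal U$ be the open ball of radius $2\delta_*$ about $x=(t,y)$. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. So, almost everywhere, $\nabla F$ is the gradient of an active function among $T$, $\Phi_v$ and $W_v$. It suffices to find $V\ne0$ such that
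$$
\langle\nabla F,V\rangle\ge a|V|/12\quad\text{almost everywhere on }\mathcal U. \tag{9}
$$

By Lemma 12 and $|x-x_*|>5a$, the function $T$ can be active at $(t',y')\in\mathcal U$ only if $t'<1$. There,
$$
\nabla T=\big(-a-\langle\nu,\gamma'(t')\rangle,\ \nu\big),\qquad \nu:=\frac{y'-\gamma(t')}{|y'-\gamma(t')|}.
$$
For $t'>t_v$, the gradients of $\Phi_v$ and $W_v$ have the form
$$
\chi\,(1,\omega),\qquad \chi\ge a,\quad|\omega|\le1. \tag{10}
$$
If $t\ge1+2\delta_*$, then $V=(1,0)$ works. Assume from now on that $t<1+2\delta_*$.

**Case A: $|y-\gamma(t)|\le\mu/2$.** The condition $|x-x_*|>5a$ forces $t<1-2\delta_*$. On $\mathcal U$ we have $T<-at'+\mu\le R_v$ for every $v$, so only $T$ is active. For $V:=-(1,\gamma'(t))$,
$$
\langle\nabla T,V\rangle=a+\langle\nu,\gamma'(t')-\gamma'(t)\rangle\ge a-\frac{2\delta_*}{5\lambda_*}\ge\frac a2.
$$

In the remaining cases $|y-\gamma(t)|>\mu/2$. Put $e:=(y-\gamma(t))/|y-\gamma(t)|$. Then $\langle\nu,e\rangle\ge0.9$ throughout $\mathcal U$.

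**Case B: no room $R_w$ is active at a point of $\mathcal U$ with $t'\le t_w$.** Take $V:=(1,e/2)$. Gradients of the form (10) have inner product at least $a/2$ with $V$. Also $\langle\nabla T,V\rangle\ge-a-0.1+0.45\ge a$.

**Case C: some $R_w$ is active at a point of $\mathcal U$ with $t'\le t_w$.** If $w\ne o$, that point lies in $B_w$, so
$$
t_w-4\ell_w<t'<t_w+\lambda_w\quad\text{throughout }\mathcal U.
$$
If $w=o$, the upper bound still holds. In either case $\gamma(t')=y_w$ and $\gamma'(t')=0$ on $\mathcal U$.

By Lemma 12 and the disjointness of slots, the only other rooms that can be active on $\mathcal U$ belong to proper ancestors $u$ of $w$. For these, $R_u=\Phi_u$ and $t'\ge t_u+2\lambda_u$ on $\mathcal U$. The possible gradients are therefore
$$
\nabla T=(-a,\nu),\quad \nabla\Phi_w=a(\pm1,\nu/10),\quad \nabla W_w=\sigma(\pm1,\nu),\quad \nabla\Phi_u=a(1,\omega/10),
$$
with $|\omega|\le1$.

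If $\Phi_w$ is nowhere active on $\mathcal U$, take $V:=(1,2e)$. Each of the other three inner products is at least $0.8a$.

Suppose instead that $\Phi_w$ is active somewhere on $\mathcal U$. By Lipschitz continuity, $F\le\Phi_w+16\delta_*$ on $\mathcal U$. If $w$ has a proper ancestor $u$, then on $\mathcal U$,
$$
\Phi_w\le-at'+\mu+a\ell_w,\qquad \Phi_u\ge-at'+\mu+4a\lambda_u\ge-at'+\mu+64a\ell_w.
$$
Hence no ancestor is active. Taking $V:=(0,e)$ gives inner products of at least $0.09a$.

This establishes (9) in every case. ∎

### 5.2 Proof of Proposition 10

Order the nodes by increasing $\tau_v$. This is the post-order of the tree, so it is deterministic and ends at $o$.

Say that $w$ is **later than** $v$ if $t_w>\tau_v$. Equivalently, $w$ follows $v$ in the order and is not an ancestor of $v$. In that case $B_w\subset\{t>\tau_v\}$. When $k=1$, no node is later than another.

Let $\mathcal G_v$ be generated by the positions $t_w$ of the nodes that are not later than $v$, and by the vectors $\xi$ of the turns that end strictly before $\tau_v$. Both index sets are deterministic. All other offsets and turn vectors are independent of $\mathcal G_v$.

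Let $F_v$ be the minimum of the rooms that are not later than $v$, and define
$$
g_v(t,y):=\begin{cases}\nabla F(t,y),&t<\tau_v,\\ \nabla F_v(t,y),&t\ge\tau_v.\end{cases}
$$
This field is determined by $\mathcal G_v$ and the last turn of $v$. It is therefore $\mathcal G_{v'}$-measurable for every node $v'$ that follows $v$.

**Lemma 13.** *For $v\ne o$ and every $x$, we have $\mathbb E\big[|\nabla F(x)-g_v(x)|^2\mid\mathcal G_v\big]\le\kappa$.*

*Proof.* We may assume that $x=(t,y)$ has $t\ge\tau_v$. If neither $T$ nor a later room is active at $x$, then $F=F_v$ near $x$. If $T$ is inactive at $x$, both functions are $\sqrt2\sigma$-Lipschitz near $x$. Thus
$$
|\nabla F(x)-g_v(x)|^2\le8\cdot\mathbf 1\{T\text{ is active at }x\}+8\sigma^2\,\mathbf 1\{x\in B_w\text{ for some later }w\}. \tag{11}
$$

**The valley.** Condition in addition on all positions $t_w$. Let $u$ be the deepest node with $t\in I_u$, or put $u:=o$ if $t\ge1$. By Lemma 12, activity of $T$ requires $|y-\gamma(t)|\le6a\ell_u$.

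The node $u$ is either a proper ancestor of $v$ or later than $v$. We select a turn accordingly.

- If $u$ is an ancestor, let $w$ be its child on the path to $v$, and select the last turn of $w$. Since $t\ge\tau_v>t_w$ and $t\notin I_w$, this turn ends at $\tau_w\in[\tau_v,t]$.
- If $u$ is later than $v$, select the turn immediately before the slot occupied by $u$. It also ends in $[\tau_v,t]$.

The selected turn has length at least $\ell_u/(4k\rho)$, and its vector is independent of the conditioning. Given all other turns, $\gamma(t)$ is therefore uniform in a ball of radius at least $\ell_u/(80k\rho)$. So $T$ is active with probability at most $(480ka\rho)^{d-1}$.

**The rooms.** The sets $B_w$ are nested along the tree. It thus suffices to consider later nodes $w$ whose parent $u$ is an ancestor of $v$. Their slots are disjoint and $\mathcal G_v$-measurable, so at most one of them contains $t$.

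For that node, $t_w$ is uniform in an interval of length $\lambda_u/2$. Given all other variables, the preceding turn makes $y_w$ uniform in a ball of radius $\lambda_u/20$. Hence
$$
\mathbb P(x\in B_w\mid\mathcal G_v)\le\frac{12\ell_w}{\lambda_u}\Big(\frac{60\ell_w}{\lambda_u}\Big)^{d-1}\le\Big(\frac{240k}\rho\Big)^d.
$$
Substituting both estimates into (11) proves the lemma. ∎

*Proof of Proposition 10.* Pad the algorithm so that it makes exactly $N$ queries, with $N$ within the stated budget. Let $v_1,\dots,v_N$ be the first $N$ nodes in the order. None of them is the root.

Let $\mathbb P$ be the joint law of the instance, the algorithm's random seed and the transcript. Let $\mathbb Q$ be the corresponding law when the $i$-th answer has mean $g_{v_i}$ in place of $\nabla F$.

Under $\mathbb Q$, the $i$-th query $X_i$ is determined by $\mathcal G_{v_i}$, the seed and the earlier noise vectors. The seed and the noise are independent of the instance. The chain rule for relative entropy and Lemma 13 give
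$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac d2\sum_{i=1}^N\mathbb E_{\mathbb Q}|\nabla F(X_i)-g_{v_i}(X_i)|^2\le\frac{dN\kappa}2\le\frac12.
$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

Under $\mathbb Q$, the output does not depend on the last turn of the root. That turn displaces $x_*$ uniformly in a $(d-1)$-dimensional ball of radius at least $1/(80k)$. So the output lies in $B(x_*,1/(800k))$ with $\mathbb Q$-probability at most $1/10$, and with $\mathbb P$-probability at most $3/5$. ∎

### 5.3 Proof of Theorem 11

**The quadratic bound.** Let $t$ be the first coordinate, and consider
$$
f_\pm(x):=2\varepsilon\,|t\mp\Delta/(2\varepsilon)|.
$$
Add $N(0,G^2/4)$ noise to the first coordinate of the gradient. Both instances satisfy Assumptions 1 and 2.

Their Goldstein stationary sets are the slabs $|t\mp\Delta/(2\varepsilon)|\le\delta$, which are disjoint. Success on both requires total variation distance at least $1/3$ between the laws of the output. Each query contributes at most $32/K^2$ to the relative entropy. Pinsker's inequality yields
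$$
\mathsf N_{\rm near}\ge\mathsf N_{\rm Gold}\ge K^2/144.
$$
This proves the theorem for $d\le3$.

**Rescaling.** For $d\ge4$, put
$$
a:=\frac{25}K,\qquad R:=\frac{2\Delta}{25\varepsilon},\qquad f(x):=\frac{GR}2\,F(x/R),
$$
and multiply the oracle answers by $G/2$. Assumptions 1 and 2 hold for every realization of $F$. Furthermore,
$$
\frac G2\cdot\frac a{12}>\varepsilon,\qquad \frac\delta R=\frac{25}{2M}.
$$

**Near-stationarity.** Take $k=1$, $\rho=64$ and $m=\lceil K^{d-1}\rceil$. For large $K$, condition (5) holds and $\kappa\le CK^{1-d}$.

Since $\partial F\subset\partial_{\delta_*}F$, Proposition 9 shows that a successful output, divided by $R$, lies within $5a+25/(2M)$ of $x_*$. This is at most $1/800$ when $K,M\ge C$. Proposition 10 gives $\mathsf N_{\rm near}\ge K^{d-1}/C$, which completes part 1.

**Goldstein stationarity.** Take
$$
\rho:=K^{(d-3)/(2d-3)},\qquad 2\le k\le2K^{1/8},\qquad m:=\Big\lceil\frac{\alpha_d\log K}{\log k}\Big\rceil.
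$$
We have $K^{1/5}\le\rho\le K^{1/2}$. So, for large $K$, condition (5) holds and $5a\le1/(800k)$. The choice of $\rho$ makes
$$
(\rho/K)^{d-1}=K^{-2}\rho^{2-d}=K^{-\alpha_d}.
$$
Consequently $\kappa\le Ck^dK^{-\alpha_d}$, while $k^m\ge K^{\alpha_d}$.

If $M\ge K^{m+2}$ and $K$ is large, then $M\ge2000kK\rho^m$, which implies $\delta/R\le\delta_*$. Propositions 9 and 10 then give
$$
\mathsf N_{\rm Gold}\ge\frac{K^{\alpha_d}}{Ck^d}.
$$
Choosing $k=2$ proves part 2, and choosing $k=\lceil K^{\zeta/d}\rceil$ proves part 3. ∎

## 6 Conclusion and future work

In fixed dimension, stochastic gradients suffice to find approximately stationary points of Lipschitz functions with polylogarithmic dependence on the radius $\delta$ and the gap $\Delta$. The optimal power of $G/\varepsilon$ is $\alpha_d$ for Goldstein stationarity at small radius, and $\beta_d$ for near-stationarity.

Several questions are not settled here. For $d\ge4$, our bounds do not determine the complexity of (1) when $M$ is a small power of $K$; the dimension-free bound is better than ours when $M\le K^{\alpha_d-2}$. We have not optimized the logarithmic factors or the constants, which grow at least exponentially with $d$. Finally, the Goldstein lower bound uses the noise to conceal the walls of the rooms, so the optimal exponent for an exact oracle may be smaller.
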